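# Linear Probing Forces Alignment: Characterizing Approximately Ideal Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of self-supervised learning explains why representations that align positive pairs are good for linear probing. We prove a converse. For any $d$-dimensional encoder, the log-loss performance of linear probes on invariant tasks is determined, up to a factor $O(\log d)$, by one label-free score: the whitened alignment of positive pairs after a learned normalization. No invariance, margin, norm or moment assumption is made, and the logarithm cannot be removed. Nearly optimal encoders must moreover exhibit neural collapse, after a linear head, on an $\Omega(1/\log d)$ fraction of the equivalence classes. Small 0-1 error forces the same collapse when the dimension or the number of labels is close to minimal. Some such restriction is needed: we construct encoders with 99% accuracy on every binary invariant task and arbitrarily small alignment.

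## 1 Introduction

Invariant self-supervised learning (ISSL) trains an encoder from augmented views, so that linear probes can later solve tasks that the augmentations preserve. Most guarantees run in one direction: a small contrastive loss implies good probes [2, 3]. They leave open whether equally good representations exist that contrastive objectives cannot recognize.

Dubois et al. [1] gave necessary and sufficient conditions for an encoder to be *exactly* optimal. It must be invariant, separate the equivalence classes, and have about one dimension per class. No trained encoder meets these conditions, and the first limitation they list is the absence of an approximate version.

We therefore ask: *which measurable property of an arbitrary encoder is both necessary and sufficient for good linear probing?* The answer is alignment, provided it is measured after whitening and after a normalization adapted to the encoder. We obtain:

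- a two-sided bound on probing performance by a label-free score, for every encoder and every level of performance, with a tight logarithmic gap;
- a proof that nearly optimal encoders contain a large collapsed simplex;
- a separation showing that high accuracy, unlike low log loss, can occur without alignment.

## 2 Problem statement

### 2.1 Invariant tasks and linear probes

As in [1], a finite input space is partitioned into $C$ equiprobable equivalence classes. We write $M=M(X)\in[C]$ for the class of the input $X$. A positive pair $(X,X^+)$ consists of two independent draws from one random class. An encoder $\phi$ maps inputs to $\mathbb R^d$, and a bias is included by appending a constant coordinate.

A binary invariant task is a vector $g\in\{\pm1\}^C$, which gives $X$ the label $g_M$. We average over all $2^C$ tasks. An encoder is *population optimal* if each task has a probe $w$ with $g_{M(x)}\langle w,\phi(x)\rangle>0$ for all $x$.

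**Definition 1.** The *gain* of a probe $w$ on task $g$ is
$$\ln2-\mathbb E\ln\big(1+e^{-g_M\langle w,\phi(X)\rangle}\big).$$
Let $I_g(\phi)$ be its supremum over $w$. The *probing information* and the *probing risk* are
$$I(\phi)=\mathbb E_g I_g(\phi),\qquad R(\phi)=\mathbb E_g\min_w\Pr\big[g_M\langle w,\phi(X)\rangle\le0\big].$$

Thus $I$ is usable information in the sense of [5], measured against a fair coin. It lies in $[0,\ln 2]$ and equals $\ln2$ for population optimal encoders.

### 2.2 Normalized alignment

For a representation $u$, let $\Sigma=\mathbb E\,u(X)u(X)^\top$ and $\Sigma_+=\mathbb E\,u(X)u(X^+)^\top$. Its *whitened alignment* is
$$S_0(u)=\tfrac1C\operatorname{tr}(\Sigma^\dagger\Sigma_+)=1-\min_W\mathbb E\|Wu(X)-e_M\|^2.\tag{1}$$
The second equality is the least-squares formula.

This score alone does not characterize probing. If $\phi=\lambda e_M$ with $\lambda>0$ independent of $M$, then $\phi$ is population optimal. Yet $S_0=(\mathbb E\lambda)^2/\mathbb E\lambda^2$ can be arbitrarily small. We therefore allow a normalization by the length of an affine projection.

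**Definition 2.** For any matrix $A$ with $d$ columns, let
$$\phi_A(x)=\frac{\phi(x)}{\sqrt{1+\|A\phi(x)\|^2}}.$$
The *normalized alignment* is $S(\phi)=\sup_AS_0(\phi_A)$. The *normalized probing information* is $I^\star(\phi)=\sup_AI(\phi_A)$.

Normalization changes no probe's predicted labels, and $I\le I^\star$ because $A=0$ is allowed.

The score $S$ is itself a contrastive objective. With $X^-$ an independent input, minimizing pointwise over an unconstrained head $\gamma$ gives
$$-C\,S(\phi)=\inf_{A,\gamma}\ -2\,\mathbb E\langle\gamma(X^+),\phi_A(X)\rangle+\mathbb E\langle\gamma(X^-),\phi_A(X)\rangle^2.$$
This is the quadratic loss of [3] with the asymmetric heads of [1].

## 3 Theoretical framework for the log loss

### 3.1 Characterizing arbitrary encoders

**Sufficiency.** If $W\phi_A$ predicts $e_M$, then the probe $W^\top g$ predicts $g_M$. One matrix serves all tasks, and the probes depend linearly on the task.

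**The obstacle to necessity.** The best probes $w_g$ may depend on $g$ in any way. The natural head $\mathbb E_g[g\,w_g^\top]$ can fail, because the log loss never penalizes a large correct logit. At a given input, a few tasks may dominate this average.

**Reweighting the probes.** The logits of all tasks span at most $d$ dimensions. We use this to reweight the tasks so that, at every input simultaneously, no task carries more than $d$ times its share. A distribution on the cube with density at most $d$ has a mean of length $O(\sqrt{\log d})$. This bounds the interference from other classes.

**Theorem 1.** Every encoder $\phi$ of dimension $d$ satisfies
$$\tfrac12\,S(\phi)\ \le\ I^\star(\phi)\ \le\ 8\ln(2ed)\,S(\phi).$$
Moreover, if a fraction $\delta>0$ of the tasks have $I_g(\phi)>s$, then $s\le8\ln(2d/\delta)\,S(\phi)$.

With $S_0$ defined by the right side of (1), the proof works for any joint law of $(X,M)$. It therefore also covers unequal classes and overlapping augmentations.

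### 3.2 Constrained encoders and finitely many labels

Theorem 1 applies to each encoder separately, so it survives any architectural constraint.

**Corollary 1.** If $\hat\phi$ maximizes $S$ over a family $\Phi$ of encoders of dimension at most $d$, then
$$I^\star(\hat\phi)\ge\frac{\sup_{\phi\in\Phi}I^\star(\phi)}{16\ln(2ed)}.$$

Call a learning rule *span-based* if its weight vector is a linear combination of its training representations. Support vector machines, ridge regression and gradient descent from zero are examples.

**Proposition 1.** Suppose a probe is trained on $n$ i.i.d. labeled examples, and average its gain over samples and tasks.

(a) Every span-based rule has gain at most $8\ln(2en)\,S(\phi)$, whatever the dimension of $\phi$.

(b) For every $A$, some span-based rule on a label-free linear image of $\phi_A$ has gain at least $S_0(\phi_A)/2-C/(2n)$.

### 3.3 The logarithm is necessary

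**Proposition 2.** For every $t$ dividing $C$, there is a population optimal encoder of dimension $d=2^tC/t$ such that
$$\mathbb E\cos^2(B\phi(X),e_M)\le2/t\qquad\text{for every }B\in\mathbb R^{C\times d}.$$
In particular, $I(\phi)=\ln2$ and $S(\phi)\le2/t$.

Taking $t\approx\log_2C$ shows that Theorem 1 is tight up to a constant already for $d\le C^2$.

## 4 Neural collapse and the 0-1 loss

Exactly optimal encoders collapse each class to a vertex of a simplex [1]. The following is the approximate counterpart.

**Definition 3.** An encoder *$\eta$-collapses* on $\sigma\subseteq[C]$ if some $B\in\mathbb R^{C\times d}$ satisfies
$$\Pr\big[\cos(B\phi(X),e_M)\ge1-\eta\ \big|\ M\in\sigma\big]\ge1-\eta.$$

### 4.1 Nearly optimal encoders collapse

**Theorem 2.** There is a universal constant $K$ such that the following hold for $C\ge4$ and $\eta\in(0,\frac12]$.

(a) If $\phi$ is population optimal, some $B$ satisfies $\cos(B\phi(x),e_{M(x)})\ge1/\sqrt{2\ln2d}$ for *every* input $x$.

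(b) If $I^\star(\phi)>\ln2-\eta/16$, then $\phi$ $\eta$-collapses on a set of at least $\eta^2C/(K\ln2d)$ classes.

(c) The conclusion of (b) also holds if $d\ge C$ and
$$R(\phi)\le\frac{\eta^6\,C}{K\,d\,\ln^2(d/\eta)}.$$

Padding with zeros always ensures $d\ge C$. By Proposition 2, the order $C/\log d$ cannot be improved in general.

Part (c) also constrains sample efficiency. For a span-based rule with $n\ge C$ labels, it holds with $n$ in place of $d$ and the rule's average error in place of $R(\phi)$. The one-hot encoder reaches error $\varepsilon$ with about $C\ln(1/\varepsilon)$ labels. Any encoder that matches this up to a factor $\kappa$ must therefore collapse, once
$$\varepsilon\ln(1/\varepsilon)\le\frac{\eta^6}{K\kappa\ln^2(n/\eta)}.$$

### 4.2 Accuracy alone does not imply alignment

The restriction on the dimension in part (c) cannot simply be dropped. The 0-1 loss forgives rare but enormous errors, and these can be arranged so that no linear head removes them.

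**Theorem 3.** For all $\varepsilon,\eta\in(0,\frac12]$ there is
$$\kappa\le\exp\!\big(K\varepsilon^{-1}\ln^2\tfrac1{\varepsilon\eta}\big)$$
with the following property. For every $C\ge\kappa$, some encoder of dimension at most $\kappa C$ has a probe of error at most $\varepsilon$ on *every* binary invariant task, while
$$\mathbb E\cos^2(B\phi(X),e_M)\le6\eta\qquad\text{for every }B.$$
In particular, $S(\phi)\le6\eta$.

For fixed $\varepsilon$ and $d\le C^2$, this gives $S\le\exp(-\Omega(\sqrt{\ln C}))$, which is below every inverse power of $\ln d$.

## 5 Summary of insights and relation to previous work

**Theoretical SSL.** Contrastive guarantees [2, 3] and the alignment–uniformity view [4] concern sufficient conditions. For squared-loss probes, the link with the spectrum of the positive-pair operator is essentially exact [9, 10], because that loss bounds the predictions. To our knowledge, Theorem 1 is the first converse for unconstrained classification probes. It is compatible with the negative results of [12], which concern a particular downstream task.

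**Necessary geometry.** Dubois et al. [1] derive invariance from exact optimality. Uselis et al. [11] derive linear factorization from exact generalization and stability requirements. Theorem 2 derives collapse [13] from approximate performance, and allows arbitrary variation within classes.

**Label-free metrics.** RankMe [7] and LiDAR [8] predict probing performance empirically. The score $S_0$ is close to the whitening objective of [6] and to the discriminant matrix used by LiDAR. Our results show that optimizing over a normalization turns it into a two-sided certificate.

**Projection heads.** Theorem 1 applies to any finite-dimensional linear space of probes, such as polynomials, by taking a basis as the encoder. The certifying head then lies in the same space, up to normalization. This supports the rule in [1] that one head should match the probe.

**Techniques.** The reweighting in Lemma 5 is a form of Forster's scaling [15] and of leverage-score reweighting [16]. We combine it with the level-1 inequality [17]. Averaging $g\,w_g^\top$ is the Rademacher projection, and the logarithmic loss parallels $K$-convexity bounds [18]. Replacing the dimension by the number of labels follows [14]. The leave-one-out step follows [19].

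## 6 Summary and outlook

Up to a logarithmic factor, linear probes can extract from invariant tasks no more information than a contrastive score detects. Four limitations remain.

First, the lower bound in Theorem 1 is an average over tasks, and the upper bound uses the independence of the class labels. Second moments do not suffice. Let $C=4^k$ and let $J$ be the $4\times4$ all-ones matrix. Then $(J-4I)^{\otimes k}$ has rank $3^k$ and the signs of a Hadamard matrix. It gives an encoder that solves $C$ orthogonal tasks with $S\le d/C=(3/4)^k$.

Second, when $d=C^{1+o(1)}$, we do not know whether $\log d$ can be replaced by $\log(2+d/C)$.

Third, Theorems 2(c) and 3 leave a gap for 0-1 error $\varepsilon$. Up to logarithms, it lies between dimensions $C/\varepsilon$ and $Ce^{1/\varepsilon}$.

Finally, $S$ is a population quantity defined by a nonconvex optimization. We give no algorithm for computing it and report no experiments.

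## Appendix A Preliminaries

### A.1 Notation

We set $\cos(0,\cdot)=0$, and $K,K_1,K_2$ denote universal constants. Since $\ln2-\ln(1+e^{-2y})=y-\ln\cosh y$, the gain of the probe $2w$ is
$$\mathbb E\big[g_Mf(X)-\ln\cosh f(X)\big],\qquad f=\langle w,\phi\rangle.\tag{2}$$

We use two elementary facts.

**Monotonicity.** $S(P\phi_A)\le S(\phi)$ for all matrices $P$ and $A$. Indeed, $(P\phi_A)_{A'}=P\phi_{A''}$, where $A''$ stacks $A$ and $A'P$. By (1), linear maps do not increase $S_0$.

**Cosine bound.** $S(\phi)\le\sup_B\mathbb E\cos^2(B\phi(X),e_M)$. Indeed, $W\phi_A$ is a positive multiple of $W\phi$, and $\|h-e_M\|^2\ge1-\cos^2(h,e_M)$ for every vector $h$.

### A.2 Useful known lemmas

**Lemma 1 (Sauer–Shelah).** A family of sign vectors on at most $C$ coordinates that shatters no set of more than $\alpha C$ coordinates, with $\alpha\le\frac12$, has at most $\sum_{i\le\alpha C}\binom Ci\le2^{h_2(\alpha)C}$ members. Here $h_2$ is the binary entropy.

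**Lemma 2 (Warren; see [20]).** Any $P\ge n$ polynomials of degree at most $\Delta$ in $n$ real variables take at most $(8e\Delta P/n)^n$ sign patterns in $\{-,0,+\}^P$.

**Lemma 3 (uniform deviations [21]).** Let $Z_1,\dots,Z_N$ be independent. Let a class of $\{0,1\}$-valued functions take at most $\Pi$ patterns on any $N$ points. With probability at least $1-\delta$, every $f$ in the class satisfies
$$\frac1N\sum_i\big(\mathbb Ef(Z_i)-f(Z_i)\big)\le2\sqrt{\frac{2\ln\Pi}N}+\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

The usual proof, by symmetrization and bounded differences, does not require identical distributions.

**Lemma 4 (Odlyzko [22]).** A vector of independent Bernoulli($p$) entries, with $p\le\frac12$, lies in a fixed subspace of codimension $k$ with probability at most $(1-p)^k$.

This holds because, on the subspace, some $k$ coordinates are determined by the others.

## Appendix B Proofs

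### B.1 From many probes to one head

**Lemma 5 (reweighting).** For any $w_1,\dots,w_N\in\mathbb R^d$ there are weights $t_j\in[0,1]$, not all zero, such that
$$\max_jt_j|\langle w_j,z\rangle|\le\frac dN\sum_jt_j|\langle w_j,z\rangle|\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* Fix $\mu>0$ and put $H=\mu I+\frac1N\sum_jt_j^2w_jw_j^\top$. Minimize
$$\ln\det H-\frac{2d}N\sum_j\ln t_j\qquad\text{over }t\in(0,1]^N.$$
The objective diverges as any $t_j\to0$, so a minimizer exists.

Its derivative in $\ln t_j$ is $\frac2N(\tau_j-d)$, where $\tau_j=t_j^2w_j^\top H^{-1}w_j$. At the minimizer, therefore, $\tau_j\le d$, with equality whenever $t_j<1$. The average of the $\tau_j$ is $\operatorname{tr}(I-\mu H^{-1})<d$, so some $t_j$ equals $1$.

By Cauchy–Schwarz, $t_j^2\langle w_j,z\rangle^2\le d\,z^\top Hz$. Let $\mu\to0$ along a subsequence on which $t$ converges. The limit has $\max_jt_j=1$, and the numbers $y_j=t_j|\langle w_j,z\rangle|$ satisfy
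$$\max_jy_j^2\le\frac dN\sum_jy_j^2\le\Big(\max_jy_j\Big)\frac dN\sum_jy_j.\qquad\square$$

**Lemma 6 (linearization).** Let $G$ contain a fraction $\delta$ of all tasks, and choose any $w_g\in\mathbb R^d$ for $g\in G$. Put $L^2=2\ln(2d/\delta)$. There is a distribution $\nu$ on $G$ such that $B=\mathbb E_\nu[g\,w_g^\top]$ satisfies
$$\|Bz\|\le L\,\mathbb E_\nu|\langle w_g,z\rangle|\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* Take $\nu(g)\propto t_g$, with the weights of Lemma 5. Fix $z$ and let $b=\mathbb E_\nu|\langle w_g,z\rangle|$. If $b=0$, then $Bz=0$. Otherwise $q(g)=\nu(g)|\langle w_g,z\rangle|/b$ is a distribution, and $q(g)\le d/|G|=(d/\delta)2^{-C}$.

Let $\theta$ be a unit vector. For uniform $g$ we have $\mathbb Ee^{L|\langle\theta,g\rangle|}\le2e^{L^2/2}$. By Jensen's inequality,
$$\frac{\langle\theta,Bz\rangle}b\le\mathbb E_q|\langle\theta,g\rangle|\le\frac1L\ln\mathbb E_qe^{L|\langle\theta,g\rangle|}\le\frac1L\Big(\ln\frac{2d}\delta+\frac{L^2}2\Big)=L.\qquad\square$$

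Whenever we apply Lemma 6, we write
$$f_g=\langle w_g,\phi(X)\rangle,\qquad v=B\phi(X),\qquad b=\mathbb E_\nu|f_g|.$$
Then, pointwise in $X$,
$$v_M=\mathbb E_\nu[g_Mf_g]\le b,\qquad\|v\|\le Lb.\tag{3}$$

### B.2 Proof of Theorem 1

**Lower bound.** Let $h=W\phi_A(X)$, and use $f=\langle g,h\rangle$ in (2). Since $\ln\cosh y\le y^2/2$, averaging over $g$ gives
$$I(\phi_A)\ge\mathbb E\big[h_M-\tfrac12\|h\|^2\big]=\tfrac12\big(1-\mathbb E\|h-e_M\|^2\big).$$
Optimize over $W$ and $A$.

**Upper bound.** Let $G=\{g:I_g(\phi)>s\}$ have density $\delta>0$. For each $g\in G$, choose $w_g$ for which (2) exceeds $s$, and apply Lemma 6. The function $\ln\cosh$ is even and convex. Averaging (2) over $\nu$ therefore gives
$$s\le\mathbb E[v_M-\ln\cosh b].\tag{4}$$

Set $A=B/(4L)$, and define
$$\rho=\Big(1+\frac{\|v\|^2}{16L^2}\Big)^{-1/2},\qquad\rho_0=\Big(1+\frac{b^2}{16}\Big)^{-1/2},\qquad h=\frac{B\phi_A(X)}{8L^2}=\frac{\rho v}{8L^2}.$$
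By (3), we have $\rho_0\le\rho\le1$ and $\rho^2\|v\|^2\le L^2b^2\rho_0^2$. Using also $v_M\le b$,
$$4L^2\big(2h_M-\|h\|^2\big)\ge\rho v_M-\frac{b^2\rho_0^2}{16}\ge v_M-(1-\rho_0)b-\frac{b^2}{16+b^2}.$$

Now $1-\rho_0\le b/(4+b)$ and $16+b^2\ge(4+b)^2/2$. The two subtracted terms thus total at most
$$\frac{b^2(6+b)}{(4+b)^2}\le\frac{b^2}{2+b}\le\sqrt{1+b^2}-1\le\ln\cosh b.$$
The last inequality follows by integrating $\tanh y\ge y/\sqrt{1+y^2}$.

Together with (1) and (4), this gives
$$S(\phi)\ge\mathbb E\big[2h_M-\|h\|^2\big]\ge\frac s{4L^2}=\frac s{8\ln(2d/\delta)},$$
which is the second claim of the theorem.

If $S(\phi)=0$, it follows that every $I_g(\phi)$ is zero. Otherwise
$$\Pr_g[I_g(\phi)>s]\le\min\{1,\,2d\,e^{-s/(8S(\phi))}\}.$$
Integrating over $s$ yields $I(\phi)\le8\ln(2ed)S(\phi)$. Apply this to each $\phi_A$ and use monotonicity. $\square$

Corollary 1 follows by chaining the two inequalities.

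### B.3 Proof of Proposition 1

**(a)** Condition on the training inputs $X_1,\dots,X_n$, which are independent of $g$. The output is a linear probe on the encoder $x\mapsto(\langle\phi(X_i),\phi(x)\rangle)_{i\le n}$. This is an $n$-dimensional linear image of $\phi$ that does not depend on $g$. Apply Theorem 1 and monotonicity.

The same conditioning proves the statement about labels after Theorem 2. Fix training inputs whose task-averaged error is at most the mean, and apply part (c) to this linear image.

**(b)** Whiten $\phi_A$ and project onto the span of the class means, which is the range of the whitened $\Sigma_+$. The result $u$ has dimension at most $C$, second moment equal to the identity, and $S_0(u)=S_0(\phi_A)$.

Let $a_g=\mathbb E[g_Mu(X)]$, and let $\hat a$ be its empirical estimate. Then $\mathbb E_g\|a_g\|^2=S_0(u)$ and $\mathbb E\|\hat a-a_g\|^2\le C/n$. By (2), the probe $2\hat a$ has gain at least
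$$\langle\hat a,a_g\rangle-\tfrac12\|\hat a\|^2=\tfrac12\big(\|a_g\|^2-\|\hat a-a_g\|^2\big).\qquad\square$$

### B.4 Proof of Proposition 2

Split the classes into blocks of size $t$. Give each block one coordinate for each labeling $y\in\{\pm1\}^t$ of its classes.

An input is a pair $(c,U)$, where the $U_y$ are i.i.d. uniform on $[N]$ and independent of the class $c$. Its representation has entries $y_c\Gamma^{U_y}$ in the block of $c$, and zeros elsewhere. Here $N$ and $\Gamma$ are large parameters. To solve task $g$, select in each block the coordinate $y$ that agrees with $g$. Hence $\phi$ is population optimal.

Fix $B$ and a block, and let $a_y$ be the corresponding columns of $B$. The output is $\sum_yy_c\Gamma^{U_y}a_y$. If all $a_y$ vanish, the cosine is zero.

Otherwise, the norms of two given nonzero terms have ratio in $(1/\Gamma,\Gamma)$ with probability at most $2/N$. So, except with probability $4^t/N$, one term exceeds every other by a factor of at least $\Gamma$. Which term this is depends on $U$ but not on $c$.

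The output direction is then within $O(2^t/\Gamma)$ of $\pm a$, for a unit vector $a$ that does not depend on the class within the block. Averaging over its $t$ classes gives
$$\mathbb E\cos^2\le\frac1t+\frac{4^t}N+O(2^t/\Gamma),$$
uniformly in $B$. This is at most $2/t$ for large $N$ and $\Gamma$. $\square$

### B.5 Proof of Theorem 2

**(a)** Apply Lemma 6 to perfect probes, with $\delta=1$. In (3) we have $v_M=b>0$, so the cosine is at least $1/L$.

**(b)** Collapse is unaffected by normalization. We may therefore assume that $\phi$ has probes $2w_g$ with average log loss at most $\eta/16$. At least half of the tasks have loss at most $\eta/8$. Apply Lemma 6 to these, so that $L^2\le2\ln4d$.

By Markov's inequality, with probability at least $1-\eta/2$ over $X$,
$$\mathbb E_\nu\ln(1+e^{-2g_Mf_g})\le\tfrac14.$$
For such $X$, Jensen's inequality gives $v_M\ge\frac12$. Since $\ln(1+e^{-2y})\ge2\max(-y,0)$, we also have $b\le v_M+\frac14$. By (3), we can write $v/v_M=e_M+\xi$ with $\xi_M=0$ and $\|\xi\|^2\le4L^2$.

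Choose $\sigma$ uniformly among sets of size $m=\lceil\eta^2C/(16L^2)\rceil$, and set the rows of $B$ outside $\sigma$ to zero. Given $M\in\sigma$, each other class is retained with probability $(m-1)/(C-1)\le\eta^2/(8L^2)$. Hence the restriction $\xi_\sigma$ has $\|\xi_\sigma\|^2>\eta$ with probability at most $\eta/2$.

Otherwise the cosine is at least $(1+\eta)^{-1/2}\ge1-\eta$. The total failure probability, averaged over $\sigma$, is at most $\eta$, so some $\sigma$ works.

**(c)** We find a sample on which many classes are handled without error, apply (a) there, and compress the resulting head so that it generalizes. Set
$$\beta=\frac{\eta^2}{20},\qquad L^2=2\ln2d,\qquad m=\Big\lceil\frac{\beta C}{16L^2}\Big\rceil,\qquad n=\Big\lceil\frac d\beta\Big\rceil,\qquad s=\Big\lceil\frac{K_1d\ln^2(d/\eta)}{\eta^6C}\Big\rceil.$$
For large enough $K$, the hypothesis gives $sR(\phi)\le1/400$. Draw $s$ independent inputs from each class.

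*Step 1: an error-free set of classes.* Fix a risk-minimizing probe for each task. Say that $g$ *spoils* a class if its probe errs on one of the sample points of that class. The expected number of spoiled classes, over $g$ and the sample, is at most $C/400$.

By Markov's inequality, applied twice, with probability at least $3/4$ at least half of the tasks spoil at most $C/50$ classes each. There are at most $2^{0.15C}$ sets of that size. So at least $2^{0.85C-1}$ tasks share the same spoiled set.

These tasks have at least $2^{0.83C-1}>2^{0.55C}$ distinct restrictions to the unspoiled classes. Since $h_2(1/8)<0.55$, Lemma 1 gives a shattered set $T$ of unspoiled classes with $|T|>C/8$. Every labeling of $T$ is thus realized without error on its sample points.

*Step 2: a head on the sample.* The argument for (a), applied to these points, gives a matrix $B_0$ and scalars $\lambda_x>0$ such that
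$$\lambda_xB_0\phi(x)=e_{M(x)}+\xi_x,\qquad(\xi_x)_{M(x)}=0,\qquad\|\xi_x\|^2\le L^2.$$
Restrict to a random $m$-subset $\sigma\subseteq T$, as in (b). Each other class is retained with probability at most $2(m-1)/|T|\le\beta/L^2$.

Hence, for some $\sigma$ and some matrix $B_1$, the $N=ms$ sample points of $\sigma$ satisfy
$$\frac1N\sum_x\|B_1z_x-e_{M(x)}\|^2\le\beta,\qquad z_x=\lambda_x\phi(x).$$
Scaling all $\lambda_x$ up and $B_1$ down, we may also assume $\|B_1\|_F^2\le\beta$.

*Step 3: compression.* Draw $n+1$ of these $N$ points independently and uniformly. Fit a matrix $B$ by minimizing
$$\sum_j\|Bz_j-e_{M(x_j)}\|^2+\|B\|_F^2.$$
Let $r_j$ be the residuals, and let $h_j=z_j^\top(I+\sum_iz_iz_i^\top)^{-1}z_j$.

Comparison with $B_1$ gives $\mathbb E\sum_j\|r_j\|^2\le(n+2)\beta$, and $\sum_jh_j\le d$. By exchangeability,
$$\Pr[h_{n+1}>\tfrac12]\le2\beta,\qquad\Pr\big[\|r_{n+1}\|^2>\tfrac\eta4\big]\le8\beta/\eta.$$
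These probabilities sum to less than $\eta/2$.

By the Sherman–Morrison formula, the fit to the first $n$ points has residual $r_{n+1}/(1-h_{n+1})$ at the last point. Outside the two events above, this has squared norm at most $\eta$, so the cosine is at least $1-\eta$.

Consequently, some $n$ sample points and some $\lambda\in\mathbb R^n$ define a head
$$B(\lambda)=\Big(\sum_{j\le n}\lambda_je_{M(x_j)}\phi(x_j)^\top\Big)\Big(I+\sum_{j\le n}\lambda_j^2\phi(x_j)\phi(x_j)^\top\Big)^{-1}$$
whose cosine is below $1-\eta$ on at most $\eta N/2$ of the $N$ points.

*Step 4: generalization.* Fix an $m$-set $\sigma$ and $n$ positions in its sample, and condition on the points at those positions. Multiply $B(\lambda)$ by the positive determinant of the matrix being inverted. Its entries become polynomials in $\lambda$ of degree less than $2d$.

Failure at an input is then determined by the signs of two polynomials of degree at most $4d$. By Lemma 2 and $n\ge d$, there are at most $(64eN)^n$ failure patterns on $N$ inputs.

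In the empirical failure rate, replace the conditioned points by fresh copies. This changes the rate by at most $n/N$. Apply Lemma 3, with a union bound over the at most $2^CN^n$ choices of $\sigma$ and positions. Since $C\le n$, with probability at least $3/4$ the true failure rate of every such head exceeds its empirical rate by at most
$$K_2\sqrt{n\ln(2N)/N}.$$

We have $n=O(d/\eta^2)$ and $N=\Omega(K_1d\,\eta^{-4}\ln(d/\eta))$. So this deviation is at most $\eta/2$ for large $K_1$.

The events of Steps 1 and 4 hold together with positive probability. The head from Step 3 then witnesses $\eta$-collapse on $m\ge\eta^2C/(640\ln2d)$ classes. $\square$

### B.6 Proof of Theorem 3

We view representations as real functions on the set of tasks, so that evaluation at $g$ is a linear probe. Write $\chi_c(g)=g_c$. Define
$$m=\Big\lceil\frac{\ln(1/\eta)}\varepsilon\Big\rceil,\qquad s=\Big\lceil\frac4\eta\Big(\frac2\eta+\ln2m\Big)\Big\rceil,\qquad q=(s+1)^m,\qquad J=C\Big\lceil q^2+\frac1\eta\Big\rceil.$$
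Let $\kappa=1+qJ/C$. This does not depend on $C$, and it has the stated size. The assumption $C\ge\kappa$ implies $C\ge s$ and $\eta C\ge2m$.

**Sparse noise functions.** Take matrices $\Lambda_1,\dots,\Lambda_J\in\{0,1\}^{m\times C}$ with at most $s$ ones per row. The vector $\Lambda_ig$ takes values in a set $V_i$ of size at most $q$.

Let $z=(i,D)$, where $i$ is uniform on $[J]$ and $D\subseteq V_i$ contains each value independently with probability $\varepsilon$. Put
$$N_z(g)=\mathbf 1[\Lambda_ig\in D].$$

**Lemma 7 (robust spanning).** The matrices can be chosen so that the following holds for every set $Z$ with $\Pr[z\in Z]\ge3\eta$. The span of $\{N_z:z\in Z\}$ contains a subspace of $\operatorname{span}(\chi_1,\dots,\chi_C)$ of codimension less than $\eta C$.

*Proof.* At least $2\eta J$ indices $i$ have $\Pr[z\in Z\mid i]>\eta$. For such an $i$, the vectors $\mathbf 1_D$ with $(i,D)\in Z$ span a subspace $E\subseteq\mathbb R^{V_i}$. By Lemma 4, its codimension is less than $m$.

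So there is a nonzero $\theta\in\mathbb R^m$ for which the function $y\mapsto\langle\theta,y\rangle$ on $V_i$ lies in $E$. The linear function $g\mapsto\langle\Lambda_i^\top\theta,g\rangle$ then lies in the span of $\{N_z:z\in Z\}$.

Fix one such $\theta$ for each possible $E$, and call $\Lambda_i^\top\theta$ a *candidate* of $i$. Each $E$ is spanned by at most $q$ binary vectors. So $i$ has at most $2^{q^2}$ candidates, and they depend only on $\Lambda_i$. It suffices to ensure that candidates from any $2\eta J$ or more distinct indices span a subspace of codimension less than $\eta C$.

Draw all rows independently, with Bernoulli($s/2C$) entries conditioned on having at most $s$ ones. The conditioning event has probability at least $\frac12$.

Fix a subspace $W\subseteq\mathbb R^C$ of codimension at least $\eta C$. If $\Lambda_i^\top\theta\in W$ for some $\theta\ne0$, then some row lies in the sum of $W$ and the span of the preceding rows. That sum has codimension at least $\eta C/2$. By Lemma 4, this event has probability at most
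$$2m\,e^{-s\eta/4}\le e^{-2/\eta}.$$

Suppose candidates from an index set $Q$, with $|Q|\ge2\eta J$, span a subspace $W$ of codimension at least $\eta C$. Then those from some $Q_0\subseteq Q$ with $|Q_0|\le C$ already span $W$. There are at most $3^J2^{q^2C}\le6^J$ choices of $Q$, $Q_0$ and the candidates on $Q_0$.

Given the matrices indexed by $Q_0$, the subspace $W$ is fixed. At least $2\eta J-C\ge\eta J$ other independent matrices must each satisfy the event above. The total probability is at most $6^Je^{-2J}<1$. $\square$

**The encoder.** An input is a triple $(c,z,\zeta)$ with independent entries. Its class $c$ is uniform on $[C]$, and $\zeta$ is uniform on $\{1,\dots,\lceil1/\eta\rceil\}$. For a large constant $\Gamma$, set
$$\phi(c,z,\zeta)=\chi_c+\Gamma\zeta N_z.$$
These functions span at most $C+Jq=\kappa C$ dimensions. Evaluation at $g$ returns $g_c$ unless $N_z(g)=1$, which has probability $\varepsilon$. So every task has a probe of error at most $\varepsilon$.

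**No head is aligned.** For each set $Z$ as in Lemma 7, fix a space $F_Z$ of dimension less than $\eta C$ and decompositions
$$\chi_c=f_{Z,c}+\sum_{z\in Z}\alpha_{Z,c,z}N_z,\qquad f_{Z,c}\in F_Z.$$
There are finitely many sets $Z$. Hence $\sum_z|\alpha_{Z,c,z}|\le H$ for a constant $H$ that does not depend on $\Gamma$.

Given a head $B$, let $\tau$ be the least number with $\Pr[\|BN_z\|\le\tau]\ge3\eta$. Let $Z=\{z:\|BN_z\|\le\tau\}$. Then
$$B\phi(c,z,\zeta)=y+r,\qquad y=Bf_{Z,c}+\Gamma\zeta BN_z,\qquad\|r\|\le H\tau.$$
The vector $y$ lies in $T_z=BF_Z+\operatorname{span}(BN_z)$. This space does not depend on $c$, and it has dimension at most $\eta C+1$.

We discard two events:

- The event $\|BN_z\|<\tau$ has probability less than $3\eta$.
- For fixed $c$ and $z$, at most one value of $\zeta$ gives $\|y\|<\Gamma\|BN_z\|/2$. This event has probability at most $\eta$.

Outside them, $\|r\|\le(2H/\Gamma)\|y\|$. Writing $P_z$ for the orthogonal projection onto $T_z$, we get
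$$\cos^2(B\phi,e_c)\le\|P_ze_c\|^2+O(H/\Gamma).$$
The average of $\|P_ze_c\|^2$ over $c$ is at most $\eta+1/C\le3\eta/2$. Therefore, uniformly in $B$,
$$\mathbb E\cos^2(B\phi(X),e_M)\le\tfrac{11}2\eta+O(H/\Gamma),$$
which is at most $6\eta$ for large $\Gamma$. The cosine bound of Appendix A.1 gives $S(\phi)\le6\eta$. $\square$
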